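# Valid Entropy Is Sublinear: The Optimal Validity–Diversity Trade-off of Temperature Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the sampling temperature makes a language model's outputs more varied and less often valid. Banayeeanzade et al. (2026) proved that validity $1-\epsilon$ limits diversity to $e^{-mc(\epsilon)}$ over $m$ branching steps. Their proof assumes geometric token probabilities, valid tokens ranked first, and branching and sharpness that depend only on position. Their bound still allows the entropy of valid outputs to grow linearly in $m$. We show that the true order is $m^{1-1/\gamma}\ln m$, where $\gamma$ is a ratio of two logit gaps. This holds for arbitrary valid sets of bounded branching, arbitrary ranks of the valid tokens, geometric, Zipf or mixed distributions, and temperatures that depend on the whole prefix. We determine the optimal entropy up to an additive $o(\ln m)$. It exceeds that of a constant temperature by $(\theta+o(1))\ln m$ for an explicit $\theta>0$. We also find the best constant in the original theorem at every length, and prove a companion bound for all order-preserving decoders.

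## 1 Introduction

Repeated sampling from a language model is useful when the samples are both correct and different from one another. Banayeeanzade et al. [1] trace the conflict between these goals to two defects of next-token distributions. Under *shape* miscalibration, probability falls steeply across the valid tokens and then leaks into an invalid tail. Under *order* miscalibration, invalid tokens outrank valid ones.

Their validity–diversity theorem [1, Theorem 5.2] says that temperature sampling loses a constant amount of entropy at each branching step. This can greatly understate the loss. Consider 100 random decimal digits, generated with validity $0.9$ in their geometric model. The strongest form of their bound limits diversity to about $e^{-19.3}$, while the best constant temperature achieves about $e^{-91.4}$. Their proof also does not cover a sampler that adjusts its temperature to the text written so far. This leaves the following question.

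<center><i>At a given validity, how much diversity can the best temperature rule achieve?</i></center>

We answer it to second order. Let $\delta=-\ln(1-\epsilon)$, and suppose that each prefix has at most $v$ valid next tokens. Let $\gamma$ be the logit gap between the first and $(v+1)$-st tokens, divided by the gap between the first and second, and put $a=1-1/\gamma$. The largest possible entropy of the output, conditioned on validity, is

$$
H_{\rm const}(m)+\left[\frac12\Big(\delta-a\ln\big(1+\tfrac{\delta}{a}\big)\Big)+o(1)\right]\ln m,
\qquad
H_{\rm const}(m)\sim\frac{\delta^{1/\gamma}}{\gamma}\,m^{a}\ln m .
$$

Here $H_{\rm const}$ is the explicit entropy of a constant-temperature sampler. The entropy per branching step therefore tends to zero at every fixed validity level.

The main difficulty is conditioning. Once sharpness or branching depends on the prefix, conditioning on validity reweights each token by its chance of a valid future. The product formulas of [1] then fail, and an adaptive sampler can exploit the reweighting. We measure this effect with a Lagrange multiplier that evolves as a martingale, and we construct a temperature rule that matches the resulting bound.

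**Contributions.**

1. We determine the optimal trade-off, including the gain from adaptive temperature, without invariant branching, order calibration or geometric decay (Theorem 1).
2. We give the best constant in [1, Theorem 5.2] for every $m$ and $\epsilon$, and a nearly equal bound for adaptive rules (Theorem 2). In the digit example, no temperature rule exceeds $e^{-90.6}$.
3. We prove a sublinear bound with a sharp leading constant when the shape of the logits varies between prefixes (Theorem 3).
4. We show that local order failures compound in entropy for every order-preserving decoder, although they need not compound in recall (Theorem 4).

## 2 Related Work

**Limits of temperature.** The framework and the theorem we strengthen are from [1]. To our knowledge, theirs is the best previous bound on validity-conditioned entropy in this model. The idea of a validity budget shared between steps appears in their analysis of cutoffs, though not in their analysis of temperature. Verine et al. [2] bound the precision and recall of tempered models in terms of the sparsity of the target. Mattei and Loureiro [3] and Skobelev et al. [4] show that raising a token-level temperature can lower sequence-level diversity.

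**Optimal and adaptive decoding.** Samplers such as EDT [5] choose a temperature at each prefix. Sima et al. [6] maximize entropy online under a cross-entropy budget. Papagiannis et al. [7] maximize success probability under entropy and cross-entropy constraints, and obtain a verifier-tilted distribution. Both use unconditioned entropy and budgets linear in the length. Our budget is a fixed failure probability, and our entropy is conditioned on success. Nadeem et al. [8] identified order preservation as a common property of standard samplers.

**Tools.** Reweighting by future validity is a Doob transform, familiar from constrained decoding [9, 10]. Moment matching in exponential families is classical [11], as are martingale multipliers in stochastic optimization [12]. Our construction spreads the remaining budget evenly over the remaining steps, as re-solving policies do in revenue management [13]. The square-root law of covert communication [14] is an earlier case in which a bounded relative-entropy budget permits only sublinear information.

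## 3 Preliminaries

Fix a prompt. Its valid responses form a finite nonempty set $V$ of token sequences, none of which is a prefix of another. Their lengths may differ. A *valid prefix* $u$ is a proper prefix of a member of $V$, and $G(u)$ is the set of tokens that follow $u$ in some member of $V$. A decoder $p$ assigns a next-token law $p_u$ to each valid prefix, and $p(y)=\prod_t p_{y_{<t}}(y_t)$.

**Definition 1 (Validity and diversity [1]).** With $\tilde p=p(\cdot\mid V)$ and $H$ the Shannon entropy in nats,
$$\mathrm{Val}(p)=p(V),\qquad \mathrm{Div}(p)=e^{H(\tilde p)}/|V|.$$

Throughout, $\epsilon\in(0,1)$ and $\delta=-\ln(1-\epsilon)$.

**Definition 2 (Tasks).** A valid prefix is *branching* if $|G(u)|\ge2$. We call $V$ an *$(m,v)$-task* if $|G(u)|\le v$ everywhere and each response has at most $m$ branching prefixes. In the *full* $(m,v)$-task, all responses have length $m$ and $|G(u)|=v$ everywhere. A task has *invariant branching* [1] if all responses have equal length and $|G(u)|$ depends only on the length of $u$.

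Let $\omega(u)$ be the $\tilde p$-probability of passing through $u$. Let $r_u$ and $U_u$ be the next-token laws at $u$ of $\tilde p$ and of the uniform law on $V$. Put $k_u=\mathrm{KL}(r_u\|p_u)$. Sums over $u$ include only valid prefixes with $\omega(u)>0$.

**Lemma 1 (Validity as a budget).** *If $\mathrm{Val}(p)\ge1-\epsilon$, then every $y$ in the support of $\tilde p$ satisfies*
$$\sum_t\ln\frac{r_{y_{<t}}(y_t)}{p_{y_{<t}}(y_t)}\le\delta. \tag{1}$$
*Moreover,*
$$\sum_u\omega(u)k_u\le\delta,\qquad H(\tilde p)=\sum_u\omega(u)H(r_u),\qquad -\ln\mathrm{Div}(p)=\sum_u\omega(u)\,\mathrm{KL}(r_u\|U_u). \tag{2}$$

*Proof.* The sum in (1) equals $\ln(\tilde p(y)/p(y))=-\ln\mathrm{Val}(p)$. Averaging it gives the first claim in (2). The other two are the chain rules for entropy and relative entropy. ∎

We also use the standard inequalities
$$\mathrm{KL}(r\|g)\ge-\ln g(\operatorname{supp}r),\qquad \mathrm{KL}(r\|g)\ge\sum_i\big(\sqrt{r_i}-\sqrt{g_i}\big)^2. \tag{3}$$

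## 4 Shape Calibration: Temperature yields only sublinear entropy

### 4.1 How much entropy can a temperature rule keep?

**Definition 3 (Rank profile).** A *profile* is a finite or infinite sequence $0=\ell_0<\ell_1=1<\ell_2<\cdots$ such that $Z(\beta)=\sum_ie^{-\beta\ell_i}$ is finite for large $\beta$. For $\beta>0$ with $Z(\beta)<\infty$, let $g_\beta(i)=e^{-\beta\ell_i}/Z(\beta)$. Let $g_\infty$ be the point mass at rank $0$. A decoder *has profile $\ell$* if, at every branching prefix $u$, its probabilities in decreasing order equal $g_{\beta_u}$ for some $\beta_u$.

The number $\beta_u$ is the model's local sharpness divided by the local temperature, and it may depend on $u$ in any way. Valid tokens may occupy any ranks. The infinite profile $\ell_i=i$ is the geometric model of [1], with mass beyond the vocabulary counted as invalid. The profile $\ell_i=\log_2(i+1)$ is Zipf's law. A linear head followed by a logarithmic tail, the shape that [1] fits to measured logits, is also a profile.

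Fix $v\ge2$ and a profile with more than $v$ entries. Let $\pi_\beta(i)\propto e^{-\beta\ell_i}$ on $\{0,\dots,v-1\}$, and define
$$\gamma=\ell_v,\qquad a=1-\frac1\gamma,\qquad S(\beta)=H(\pi_\beta),\qquad \kappa(\beta)=-\ln g_\beta(\{0,\dots,v-1\}).$$
Both $S$ and $\kappa$ decrease strictly to $0$. On the full task with valid tokens ranked first, a constant $\beta$ gives validity $e^{-m\kappa(\beta)}$ and entropy $mS(\beta)$. For large $m$, the best constant choice therefore achieves
$$H_{\rm const}(m)=m\,S\big(\kappa^{-1}(\delta/m)\big).$$

**Theorem 1 (Optimal validity–diversity trade-off).** *Fix $\ell$, $v$ and $\epsilon$. Let $H^*(m)$ be the supremum of $H(\tilde p)$ over all $(m,v)$-tasks and all decoders with profile $\ell$ and $\mathrm{Val}(p)\ge1-\epsilon$. As $m\to\infty$,*
$$H^*(m)=H_{\rm const}(m)+(\theta+o(1))\ln m,\qquad \theta=\frac12\left(\delta-a\ln\Big(1+\frac\delta a\Big)\right)>0,$$
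*and*
$$H_{\rm const}(m)=(1+o(1))\,\frac{\delta^{1/\gamma}}{\gamma}\,m^{1-1/\gamma}\ln m .$$
*The supremum is attained, up to $o(\ln m)$, by a prefix-dependent temperature on the full task with valid tokens ranked first.*

**Interpretation.** The exponent of $m$ is $1-1/v$ for geometric probabilities and $1-1/\log_2(v+1)$ for Zipf probabilities. Whenever $\ln|V|$ grows faster than $m^a\ln m$, the theorem gives
$$\mathrm{Div}(p)=|V|^{-1+o(1)}.$$
This includes every task with invariant branching and $m$ branching positions, since then $|V|\ge2^m$. A decoder that always returns the same valid response has diversity $|V|^{-1}$. On this scale, no temperature rule does better.

The second term measures what adaptivity adds. The optimal rule lowers its future error rate slightly after choosing a low-ranked valid token. Such tokens are then more likely to end in a valid response, so conditioning favors them. This multiplies diversity by $m^{\theta+o(1)}$, and no rule gains more. Appendix A contains the proof.

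### 4.2 What is the best constant at finite length?

For the geometric profile, we have explicit bounds at every $m$, $v$ and $\epsilon$. Define
$$\varphi(s)=-\ln(1-e^{-s})+\frac{s}{e^s-1},\qquad \Delta_v(z)=\ln v-\varphi(z/v)+\varphi(z),\qquad \Gamma_v(z)=\Delta_v(z)-\frac z{e^z-1},$$
$$z_m=-\ln\big(1-(1-\epsilon)^{1/m}\big)\ \ge\ \ln(m/\delta).$$
The function $\Delta_v(z)=\ln v-H(\pi_{z/v})$ is the per-step entropy loss of [1]. It increases in both $v$ and $z$ (Appendix B). The constant proved in [1] is thus $c(\epsilon)=\Delta_2(z_1)$.

**Theorem 2 (Finite-length trade-off).** *Let $p$ have the geometric profile and $\mathrm{Val}(p)\ge1-\epsilon$.*

1. *On every $(m,v)$-task, $H(\tilde p)\le m(\ln v-\Gamma_v(z_m))$.*
2. *Suppose that branching is invariant, with $m$ branching positions, each having at least $v\ge2$ valid tokens. Then $\mathrm{Div}(p)\le e^{-m\Gamma_v(z_m)}$. If $v\ge z_m$, this is at most $(3/z_m)^m$.*
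3. *Suppose in addition, as in [1], that every valid prefix has a geometric law with valid tokens ranked first and with $\beta_u$ depending only on position. Then*
$$\mathrm{Div}(p)\le e^{-m\Delta_v(z_m)}.$$
*Equality holds on the full task with $\beta_u=z_m/v$.*

**Interpretation.** The best constant in [1, Theorem 5.2] is $\Delta_2(z_m)$. It is strictly larger than $c(\epsilon)$ for every $m\ge2$. It tends to $\ln2$ as $m\to\infty$ at every fixed $\epsilon$, whereas $c(\epsilon)$ approaches $\ln 2$ only as $\epsilon\to0$. With wide branching, part 2 gives decay faster than any exponential. Comparing parts 1 and 3 shows that adaptive rules and irregular valid sets add at most $mz_m/(e^{z_m}-1)\sim\delta\ln m$ nats, uniformly in $v$. Appendix B contains the proof.

### 4.3 When the profile changes between prefixes

Sublinear growth needs only one inequality between logits.

**Definition 4 (Gap ratio).** Let $p^{(0)}_u\ge p^{(1)}_u$ be the two largest probabilities at $u$. A decoder has *gap ratio at most $\gamma$* if, at each branching prefix, some invalid token has probability at least $p_u^{(0)}\big(p^{(1)}_u/p^{(0)}_u\big)^\gamma$.

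In terms of logits, the best invalid token lies at most $\gamma$ times as far below the top token as the runner-up does. Temperature scaling preserves this property.

**Theorem 3 (Arbitrary logits).** *Let $\gamma>1$. On every $(m,v)$-task, a decoder with gap ratio at most $\gamma$ and $\mathrm{Val}(p)\ge1-\epsilon$ satisfies*
$$H(\tilde p)\le R\ln\frac{e(v-1)m}{R},\qquad R=\min\left\{m,\ \Big(\sqrt{(v-1)\delta^{1/\gamma}m^{1-1/\gamma}}+\sqrt\delta\Big)^2\right\}.$$
*For fixed $v,\gamma,\epsilon$, this bound is $(1+o(1))\frac{v-1}{\gamma}\delta^{1/\gamma}m^{1-1/\gamma}\ln m$, and the leading constant is attained.*

**Interpretation.** The number $R$ bounds how often, on average, a valid sample departs from the most likely valid token. Only a vanishing fraction of the $m$ steps can do so. The extra factor $v-1$ relative to Theorem 1 arises because valid tokens may now tie for second place. Appendix C contains the proof.

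## 5 Order Calibration: Local failures compound in entropy

Truncation can avoid the preceding bounds when valid tokens are ranked first, so we now consider rankings that mix valid and invalid tokens. A decoder is *order-preserving* if each $p_u$ is nonincreasing along the model's ranking. This covers every prefix-dependent combination of temperature, top-$k$, top-$p$ and min-$p$.

A *cutoff* $C$ is a nonempty finite initial segment of the ranking. As in [1], its local precision is $|C\cap G(u)|/|C|$ and its local recall is $U_u(C)$.

**Definition 5 (Hard prefix).** For $\eta,\rho>0$, a valid prefix is *$(\eta,\rho)$-hard* if every cutoff with local precision at least $e^{-\eta}$ has local recall at most $e^{-\rho}$.

**Theorem 4 (Compounding for order-preserving decoders).** *Suppose that every valid response has at least $m$ prefixes that are $(\eta,\rho)$-hard, and that $R=\delta/\eta\le m$. Every order-preserving decoder with $\mathrm{Val}(p)\ge1-\epsilon$ satisfies*
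$$\mathrm{Div}(p)\le(em/R)^{R}\,e^{-\rho(m-R)}.$$
*In general, the rate $\rho$ cannot be increased, and a factor polynomial in $m$ is necessary.*

**Interpretation.** The compounding theorem of [1, Theorem 4.2 and Appendix E] bounds sequence recall, the fraction of $V$ that remains reachable. It applies to uniform sampling within cutoffs, and its formal hypothesis concerns averaged losses under every strategy. Definition 5 can instead be checked one prefix at a time.

Under this local hypothesis, recall need not decay at all. Take the full $(m,3)$-task with ranking (valid, valid, invalid, valid) at every prefix. Each prefix is hard with $\rho=\ln\frac32$ and any $\eta<\ln\frac43$. Fix one prefix of length $j$ that uses only the top two tokens. Sample uniformly from all four tokens at and below that prefix, and from the top two elsewhere. Validity is at least $1-2^{-j}$ and recall is at least $3^{-j}$, for every $m\ge j$.

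This example is consistent with the formal theorem of [1], because its hypothesis is different. It shows why Theorem 4 is stated for entropy. Appendix D contains the proof.

## 6 Future Work

At fixed validity, temperature rules achieve only sublinear entropy, and prefix dependence adds a logarithmic term. Three questions remain. The first is whether the $o(\ln m)$ error in Theorem 1 can be replaced by an explicit constant plus $o(1)$. The second is the optimal degree of the polynomial in Theorem 4. The third is empirical: how the gap ratios of trained models change with scale and post-training.

## A Analysis of Theorem 1

### A.1 Setup and notation

Constants $C$ depend only on $\ell,v,\delta$, and $m$ is large. For a law $r$ on $\{0,\dots,v-1\}$, write $\bar\ell(r)$ and $\mathrm{Var}_r(\ell)$ for the mean and variance of $\ell_i$. For finite $\beta$, put $D=\mathrm{KL}(r\|\pi_\beta)$ and $M=\bar\ell(r)-\bar\ell(\pi_\beta)$. Direct expansion gives
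$$\mathrm{KL}(r\|g_\beta)=\kappa(\beta)+D,\qquad H(r)=S(\beta)+\beta M-D. \tag{4}$$
The definitions also give, for $\beta\ge0$ wherever the quantities are defined,
$$\mathrm{Var}_{\pi_\beta}(\ell)\le v\gamma^2e^{-\beta},\qquad \kappa(\beta)\ge\ln\big(1+e^{-\gamma\beta}/v\big)\ge\frac{e^{-\gamma\beta}}{2v}. \tag{5}$$

Let $f=S\circ\kappa^{-1}$ on the range of $\kappa$. It is increasing and bounded by $\ln v$, with $f(0)=0$. Define
$$x=\frac\delta m,\qquad b=\kappa^{-1}(x),\qquad q=e^{-b},\qquad \lambda=f'(x),\qquad W=\frac{qb^2}{2\lambda},$$
$$\psi(\Lambda)=\sup_k\,[f(k)-\Lambda k],\qquad s_t=(m-t)x,\qquad w_t=\frac{s_t}{s_t+a}.$$
Thus $H_{\rm const}(m)=mf(x)$.

**Lemma 2 (Scales).**

(a) *As $k\to0$,*
$$f(k)\sim\gamma^{-1}k^{1/\gamma}\ln(1/k),\qquad f'(k)\sim\frac{f(k)}{\gamma k},\qquad f''(k)\sim-\frac{af'(k)}{k}.$$
*In particular, $f$ is concave on some interval $[0,k_0]$.*

(b) *As $m\to\infty$, we have $x\sim q^\gamma$, $b\sim(\ln m)/\gamma$, $f(x)\sim qb\sim\gamma\lambda x$, $\lambda=m^{a+o(1)}$ and $W=o(\lambda x)$. Also*
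$$mW\sim\frac\delta2\ln m,\qquad W\sum_{t=1}^mw_t\sim\theta\ln m .$$

(c) *Uniformly for $|\Lambda-\lambda|\le2\lambda^{3/4}$,*
$$\psi(\Lambda)\le f(x)-\Lambda x+(1+o(1))\frac{x(\Lambda-\lambda)^2}{2a\lambda}.$$

*Proof.* (a) As $\beta\to\infty$, the variance and third central moment of $\ell$ under $\pi_\beta$ are both asymptotic to $e^{-\beta}$. Since $S'=-\beta\,\mathrm{Var}_{\pi_\beta}(\ell)$, we get $S^{(j)}(\beta)\sim(-1)^j\beta e^{-\beta}$ for $j=0,1,2$. Next,
$$\kappa(\beta)=\ln\left(1+\frac{\sum_{i\ge v}e^{-\beta\ell_i}}{\sum_{i<v}e^{-\beta\ell_i}}\right).$$
Termwise differentiation and dominated convergence give $\kappa^{(j)}(\beta)\sim(-\gamma)^je^{-\gamma\beta}$ for $j=0,1,2$. At $k=\kappa(\beta)$ we have $f'=S'/\kappa'$ and
$$\frac{kf''}{f'}=\frac{\kappa}{\kappa'}\left(\frac{S''}{S'}-\frac{\kappa''}{\kappa'}\right)\to-\frac{\gamma-1}{\gamma}=-a.$$

(b) The first four claims follow from the same asymptotics. They give $W/(\lambda x)\sim\gamma b/(2\lambda)\to0$ and $mW\sim\gamma\delta b/2$. Finally,
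$$\frac1m\sum_tw_t\to\frac1\delta\int_0^\delta\frac{s\,ds}{s+a}=\frac{2\theta}{\delta}.$$

(c) For large $m$, values $k>k_0$ make $f(k)-\Lambda k$ negative and can be ignored. For fixed $y>0$, part (a) gives $f'(yx)/\lambda\to y^{-a}$. By concavity, the maximizer is therefore $k=(1+o(1))x$. At this point Taylor's theorem gives
$$f(k)-\Lambda k=f(x)-\Lambda x-(\Lambda-\lambda)(k-x)-(1+o(1))\frac{a\lambda}{2x}(k-x)^2 .$$
Completing the square proves the claim. ∎

Part (a) gives the stated asymptotics of $H_{\rm const}$.

### A.2 A one-step inequality

For $c\in[0,1]$ and a law $r$ on $\{0,\dots,v-1\}$ with $\mathrm{KL}(r\|g_\beta)<\infty$, define
$$J_c(\Lambda,r,\beta)=H(r)-\Lambda\,\mathrm{KL}(r\|g_\beta)-cb\,\mathrm{Cov}_r\Big(\ell,\ \ln\frac r{g_\beta}\Big).$$

**Lemma 3 (One step).** *Fix $\zeta>0$. For all large $m$, all $\Lambda$ with $|\Lambda-\lambda|\le2\lambda^{3/4}$, and all $c,r,\beta$:*

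(i) $J_c\le\psi(\Lambda)+\big((1-c)^2+\zeta\big)W$;

(ii) *if $\mathrm{Var}_r(\ell)>(1+\zeta)q$, then $J_c\le\psi(\Lambda)$.*

*Proof.* A violation of either claim has $J_c\ge\psi(\Lambda)$. It suffices to consider any sequence of parameters with $m\to\infty$ and $J_c\ge\psi(\Lambda)$, and to show that
$$J_c\le\psi(\Lambda)+\big((1-c)^2+o(1)\big)W,\qquad \mathrm{Var}_r(\ell)\sim q. \tag{6}$$
We may assume $\beta<\infty$. Indeed, $\beta=\infty$ gives $J_c=0$, whereas $\psi(\Lambda)\ge f(x)-\Lambda x\sim(\gamma-1)\lambda x>0$.

*Step 1: isolate the effect of reweighting.* Write $\pi=\pi_\beta$. The numbers $d_i=r_i\ln(r_i/\pi_i)-r_i+\pi_i$ are nonnegative and sum to $D$. Hence
$$\mathrm{Cov}_r\Big(\ell,\ln\frac r{g_\beta}\Big)=M+\sum_i\big(\ell_i-\bar\ell(r)\big)d_i\ \ge\ M-\gamma D .$$
Put $\sigma=\beta-cb$ and $\Lambda'=\Lambda-\gamma b\sim\lambda$. By (4),
$$J_c\le S(\beta)-\Lambda\kappa(\beta)+T\le\psi(\Lambda)+T,\qquad T:=\sigma M-\Lambda'D. \tag{7}$$
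For $A\ge2$, the Gibbs variational inequality and Taylor's theorem give
$$\sigma M-AD\le A\ln\mathbb E_\pi e^{\sigma(\ell-\bar\ell(\pi))/A}=\frac{\sigma^2}{2A}\mathrm{Var}_{\pi_{\beta'}}(\ell) \tag{8}$$
for some $\beta'$ between $\beta$ and $\beta-\sigma/A$. Since $\sigma\le\beta$, we have $\beta'\ge\beta(1-1/A)$.

*Step 2: show that $\beta=b+o(1)$.* Let $y=\kappa(\beta)/x$. By (5) and (8),
$$T\le C\lambda^{-1}(\beta+b)^2e^{-\beta(1-1/\Lambda')}.$$
For $\beta\ge b$, the right side decreases in $\beta$, and it is $O(W)$ at $\beta=b$ because $b/\Lambda'\to0$. For $\beta<b$, we have $e^{\beta/\Lambda'}\le2$, and (5) gives $e^{-\beta}\le Cqy^{1/\gamma}$. In both cases,
$$T\le C(1+y)W=o\big((1+y)\lambda x\big).$$
Combining (7) with $J_c\ge\psi(\Lambda)\ge f(x)-\Lambda x$ now yields
$$\frac{f(yx)}{\lambda x}\ge\gamma-1+y-o(1+y). \tag{9}$$

Suppose that $y\to\infty$ along a subsequence. For each fixed $K$, concavity on $[0,k_0]$ gives, once $y\ge K$,
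$$\frac{f(yx)}{yx}\le\max\Big\{\frac{f(Kx)}{Kx},\frac{\ln v}{k_0}\Big\}=\big(\gamma K^{-a}+o(1)\big)\lambda.$$
This contradicts (9) when $K$ is large. So $y$ is bounded.

By (9) and Lemma 2(a), each limit point $y_0$ satisfies $\gamma y_0^{1/\gamma}\ge\gamma-1+y_0$. The right side is the tangent at $1$ to the strictly concave left side, so $y_0=1$. Hence $\kappa(\beta)\sim\kappa(b)$, which gives $\beta=b+o(1)$.

*Step 3: conclude.* Now $\sigma=(1-c)b+o(1)$. In (8) with $A=\Lambda'$ or $A=\Lambda'/2$, we have $\beta'=b+o(1)$, so the variance there is asymptotic to $q$. Taking $A=\Lambda'$ gives $T\le((1-c)^2+o(1))W$. With (7), this is the first claim of (6).

By (7) we also have $T\ge0$. Taking $A=\Lambda'/2$ gives
$$\tfrac12\Lambda'D\le\sigma M-\tfrac12\Lambda'D\le CW.$$
Thus $D=O(qb^2/\lambda^2)=o(q)$, and (3) gives $\sqrt{r_i}=\sqrt{\pi_i}+o(\sqrt q)$ for each $i$. It follows that $r_1\sim q$ and $r_i=o(q)$ for $i\ge2$. Hence $\mathrm{Var}_r(\ell)\sim q$. ∎

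### A.3 Upper bound for all tasks and temperature rules

**Reduction to $m$ steps.** Draw $Y\sim\tilde p$, and let $u_t$ be its $t$-th branching prefix. List $G(u_t)$ in decreasing order of probability, breaking ties in a fixed way. Let $I_t\in\{0,\dots,v-1\}$ be the position of the chosen token in this list, and set $\beta_t=\beta_{u_t}$. If $Y$ has fewer than $t$ branching prefixes, set $I_t=0$ and $\beta_t=\infty$.

The history $I_{<t}$ determines $\beta_t$ and the conditional law $r_t$ of $I_t$. The word $(I_1,\dots,I_m)$ determines $Y$, so $H(\tilde p)=\sum_t\mathbb EH(r_t)$.

The valid token in position $i$ has overall rank at least $i$, so its probability is at most $g_{\beta_t}(i)$. Nonbranching steps contribute nonnegative terms to (1). Therefore
$$\sum_{t=1}^m\xi_t\le\delta\quad\text{almost surely},\qquad \xi_t:=\ln\frac{r_t(I_t)}{g_{\beta_t}(I_t)}. \tag{10}$$

**A martingale multiplier.** Fix $\zeta\in(0,1)$. Set $\Lambda_0=\lambda$ and
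$$\Lambda_t=\Lambda_{t-1}+c_tb\,\big(\ell_{I_t}-\bar\ell(r_t)\big).$$
Call step $t$ *stopped* if $|\Lambda_{t-1}-\lambda|>\lambda^{3/4}$. Take $c_t=1-w_t$ if the step is not stopped and $\mathrm{Var}_{r_t}(\ell)\le(1+\zeta)q$. Otherwise take $c_t=0$.

The process $\Lambda_t$ is a martingale, and it is constant from the first stopped step onward. Its jumps are at most $\gamma b\le\lambda^{3/4}$. Thus $|\Lambda_t-\lambda|\le2\lambda^{3/4}$ always, and in particular $\Lambda_t>0$. Orthogonality of increments gives
$$\mathrm{Var}(\Lambda_t)\le(1+\zeta)\,qb^2\sum_{j\le t}(1-w_j)^2. \tag{11}$$
This is $O(mqb^2)=O(\lambda b)$. By Chebyshev's inequality for $\Lambda_m$, the probability that any step is stopped is $O(b\lambda^{-1/2})=o(1)$.

**Summation.** Multiply (10) by $\Lambda_m$ and take expectations. Since $\mathbb E[\Lambda_m\xi_t]=\mathbb E[\Lambda_t\xi_t]$, we obtain
$$H(\tilde p)\le\lambda\delta+\sum_t\mathbb E\big[H(r_t)-\Lambda_t\xi_t\big]=\lambda\delta+\sum_t\mathbb E\,J_{c_t}(\Lambda_{t-1},r_t,\beta_t).$$
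Apply Lemma 3(ii) when $\mathrm{Var}_{r_t}(\ell)>(1+\zeta)q$, and Lemma 3(i) otherwise. In every case,
$$J_{c_t}\le\psi(\Lambda_{t-1})+\big(w_t^2+\zeta+\mathbf 1\{t\text{ is stopped}\}\big)W .$$
By Lemma 2(c), (11) and $\mathbb E\Lambda_{t-1}=\lambda$,
$$\lambda\delta+\sum_t\mathbb E\psi(\Lambda_{t-1})\le mf(x)+(1+\zeta+o(1))\,W\sum_j\frac{s_j}{a}(1-w_j)^2 .$$
The choice of $w_j$ gives $w_j^2+s_j(1-w_j)^2/a=w_j\le1$. Hence
$$H(\tilde p)\le mf(x)+W\sum_tw_t+(2\zeta+o(1))\,mW,$$
uniformly over tasks and decoders. Since $\zeta$ is arbitrary, Lemma 2(b) gives
$$H^*(m)\le H_{\rm const}(m)+(\theta+o(1))\ln m .$$

### A.4 A matching temperature rule

Take the full task with valid tokens ranked first, and identify responses with their rank words in $\{0,\dots,v-1\}^m$. We construct laws $r_t$ and parameters $\beta_t$ so that (10) is an equality on every word.

**One step.** Suppose that $|k-x|\le2x\lambda^{-1/4}$ and $\tau=wb/\lambda$ with $w\in[0,1]$. Consider the equation
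$$\mathrm{KL}(\pi_{\beta-\tau}\|g_\beta)=k. \tag{12}$$
By (4), its left side is $\kappa(\beta)+D$. Taylor's theorem gives $D=\frac{\tau^2}2\mathrm{Var}_{\pi_{\beta'}}(\ell)$ for some $\beta'\in[\beta-\tau,\beta]$. The left side is continuous in $\beta$, is at least $k$ at $\beta=\kappa^{-1}(k)$, and tends to $0$ as $\beta\to\infty$. So (12) has a solution $\beta\ge\kappa^{-1}(k)=b+o(1)$, and we take the smallest one.

By (5), $D=O(qb^2/\lambda^2)=O(W/\lambda)=o(x)$. Thus $\kappa(\beta)\sim x$ and $\beta=b+o(1)$. For $r=\pi_{\beta-\tau}$, it follows that
$$\mathrm{Var}_r(\ell)\sim q,\qquad M=(1+o(1))q\tau,\qquad D=(1+o(1))q\tau^2/2.$$
Since $f'\sim\lambda$ on $[k-D,k]$, equation (4) gives, uniformly in $k$ and $w$,
$$H(r)=f(k-D)+\beta M-D=f(k)+\big(2w-w^2+o(1)\big)W. \tag{13}$$

**The rule.** Start with $k_1=x$. Call step $t$ *stopped* if $|k_t-x|>x\lambda^{-1/4}$. Set $\tau_t=0$ at stopped steps and $\tau_t=w_tb/\lambda$ otherwise. Let $\beta_t$ solve (12) for $(k_t,\tau_t)$, and put $r_t=\pi_{\beta_t-\tau_t}$. The decoder samples from $g_{\beta_t}$. After a valid token of rank $I_t$, with $t<m$, it updates
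$$k_{t+1}=k_t-\frac{\tau_t}{m-t}\big(\ell_{I_t}-\bar\ell(r_t)\big).$$
Since $w_t/(m-t)\le x/a$, each jump is at most $\gamma bx/(a\lambda)\le x\lambda^{-1/4}$. The value $k_t$ is constant from the first stopped step onward. Hence $|k_t-x|\le2x\lambda^{-1/4}$ always, and the rule is well defined.

**Validity.** The function $\ln(r_t(i)/g_{\beta_t}(i))$ is affine in $\ell_i$, with slope $\tau_t$ and $r_t$-mean $k_t$. Therefore
$$\xi_t=k_t+\tau_t\big(\ell_{I_t}-\bar\ell(r_t)\big).$$
For $t<m$, this equals $(m-t+1)k_t-(m-t)k_{t+1}$. Also $\xi_m=k_m$, because $w_m=0$. The sum telescopes to $\sum_t\xi_t=mk_1=\delta$, so every word satisfies
$$\prod_tg_{\beta_t}(I_t)=e^{-\delta}\prod_tr_t(I_t).$$
Summing over words shows that $\mathrm{Val}(p)=1-\epsilon$ and that $\tilde p$ has conditionals $r_t$.

**Entropy.** Under $\tilde p$, the process $k_t$ is a martingale with
$$\mathbb E(k_{j+1}-k_j)^2\le(1+o(1))\frac{qb^2w_j^2}{\lambda^2(m-j)^2}.$$
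Thus $\mathrm{Var}(k_m)=O(mqb^2x^2/\lambda^2)=O(x^2b/\lambda)$. By Chebyshev's inequality, the probability of a stopped step is $o(1)$.

Taylor's theorem and Lemma 2(a) give $\mathbb Ef(k_t)\ge f(x)-(1+o(1))\frac{a\lambda}{2x}\mathrm{Var}(k_t)$. Summing over $t$,
$$\sum_t\mathbb Ef(k_t)\ge mf(x)-(1+o(1))\,W\sum_{j<m}\frac{aw_j^2}{s_j}.$$
Since $aw_j^2/s_j=w_j(1-w_j)$, equation (13) yields
$$H(\tilde p)\ge mf(x)+W\sum_t\big[2w_t-w_t^2-w_t(1-w_t)\big]-o(mW)=mf(x)+W\sum_tw_t-o(mW).$$
By Lemma 2(b), this is $H_{\rm const}(m)+(\theta+o(1))\ln m$. Together with A.3, it proves Theorem 1. ∎

## B Analysis of Theorem 2

For the geometric profile, $H(g_\beta)=\varphi(\beta)$. Dividing a $g_\beta$-distributed rank by $v$ gives an independent quotient and remainder, with laws $g_{v\beta}$ and $\pi_\beta$. Hence $H(\pi_{z/v})=\ln v-\Delta_v(z)$.

Let $z(k)=-\ln(1-e^{-k})$. This is a decreasing involution of $(0,\infty)$, with $dz/dk=-(e^z-1)$. We have $\kappa(\beta)=z(v\beta)$ and $z_m=z(\delta/m)$. Define
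$$f_v(k)=\ln v-\Delta_v(z(k)),\qquad \Phi_v(k)=\ln v-\Gamma_v(z(k))=\varphi\big(z(k)/v\big)-k .$$
Both extend continuously by the value $0$ at $k=0$.

**Lemma 4 (Monotonicity and concavity).** *The functions $\Delta_v(z)$ and $\Gamma_v(z)$ increase with $v$, and $\Delta_v(z)$ increases strictly with $z$. The functions $f_v$ and $\Phi_v$ are increasing and concave.*

*Proof.* Let $\chi(s)=\big((s/2)/\sinh(s/2)\big)^2$, which is strictly decreasing. Then $\varphi'(s)=-\chi(s)/s$, so
$$\Delta_v'(z)=\frac{\chi(z/v)-\chi(z)}z.$$
This is positive and increases with $v$. Since $\Delta_v(0+)=0$, the claims about $\Delta_v$ and $\Gamma_v$ follow.

Let $\sigma^2(z)$ be the variance of $i/v$ under $\pi_{z/v}$. Then $\Delta_v'(z)=z\sigma^2(z)$, so $f_v'(k)=(e^z-1)z\sigma^2(z)$ at $z=z(k)$. The derivative of $\sigma^2$ is minus the third central moment. That moment is at most $\sigma^2$ in absolute value, because $i/v\in[0,1]$. Hence $(\ln\sigma^2)'\ge-1$, while $(\ln(e^z-1))'>1$. Therefore $f_v'$ increases with $z$ and decreases with $k$.

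Finally, $\Phi_v-f_v=z/(e^z-1)$ has $k$-derivative $z/(1-e^{-z})-1$. This is also positive and increasing in $z$. ∎

**Lemma 5 (Entropy at a given cost).** *If $r$ is supported on at most $v$ ranks and $k=\mathrm{KL}(r\|g_\beta)<\infty$, then $H(r)\le\Phi_v(k)$.*

*Proof.* The claim is immediate if $r$ is a point mass. Otherwise, choose $\beta^*$ so that $g_{\beta^*}$ has the same mean as $r$, and put $k^*=\mathrm{KL}(r\|g_{\beta^*})$. Geometric log-probabilities are affine in the rank, so
$$H(r)=\varphi(\beta^*)-k^*,\qquad k=k^*+\mathrm{KL}(g_{\beta^*}\|g_\beta)\ge k^*.$$
Any $v$ ranks have $g_{\beta^*}$-mass at most $1-e^{-v\beta^*}$. By (3), $k^*\ge z(v\beta^*)$, or equivalently $\beta^*\ge z(k^*)/v$. Since $\varphi$ decreases, $H(r)\le\Phi_v(k^*)\le\Phi_v(k)$. ∎

*Proof of Theorem 2.* Sums below run over branching prefixes.

*Part 1.* By (2) and Lemma 5, $H(\tilde p)\le\sum\omega(u)\Phi_v(k_u)$, where $\sum\omega(u)\le m$ and $\sum\omega(u)k_u\le\delta$. Place the missing weight at $k=0$. Jensen's inequality then gives $H(\tilde p)\le m\Phi_v(\delta/m)$.

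*Part 2.* Invariant branching gives $\sum\omega(u)=m$ and $\ln|V|=\sum\omega(u)\ln|G(u)|$. By Lemmas 4 and 5 and Jensen's inequality,
$$-\ln\mathrm{Div}(p)\ge\sum\omega(u)\,\Gamma_{|G(u)|}(z(k_u))\ge\sum\omega(u)\big(\ln v-\Phi_v(k_u)\big)\ge m\Gamma_v(z_m).$$
The function $\varphi(s)+\ln s$ tends to $1$ as $s\to0$. Its derivative is $(1-\chi(s))/s\le s/12$, since $\sinh t\le te^{t^2/6}$. For $v\ge z$, this gives
$$\Gamma_v(z)\ge\ln v-\varphi(z/v)\ge\ln z-\tfrac{25}{24}\ge\ln(z/3).$$

*Part 3.* The ranks are now independent under $\tilde p$. At the $t$-th branching position, let $v_t$ be the number of valid tokens and $e^{-k_t}$ their total probability. Then $\sum_tk_t\le\delta$, and
$$-\ln\mathrm{Div}(p)=\sum_t\Delta_{v_t}(z(k_t))\ge\sum_t\big(\ln v-f_v(k_t)\big)\ge m\Delta_v(z_m).$$
Equality holds when every $v_t=v$ and every $k_t=\delta/m$, that is, when $\beta_u=z_m/v$. ∎

## C Analysis of Theorem 3

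At a branching prefix $u$, let $A_u$ be $G(u)$ with one most probable element removed, and put $\alpha_u=r_u(A_u)$. By Definition 4 and (3),
$$\big(p_u^{(1)}\big)^\gamma\le p_u^{(0)}\big(p^{(1)}_u/p^{(0)}_u\big)^\gamma\le1-p_u(G(u))\le k_u .$$
Each token of $A_u$ has probability at most $p_u^{(1)}$, so $p_u(A_u)\le(v-1)k_u^{1/\gamma}$. The second inequality in (3) and the triangle inequality give $\sqrt{\alpha_u}\le\sqrt{p_u(A_u)}+\sqrt{k_u}$.

Sum over branching prefixes, using $\sum\omega(u)\le m$ and (2). The inequalities of Minkowski and Hölder give
$$\Big(\sum\omega(u)\alpha_u\Big)^{1/2}\le\Big((v-1)\sum\omega(u)k_u^{1/\gamma}\Big)^{1/2}+\sqrt\delta\le\sqrt{(v-1)\delta^{1/\gamma}m^{1-1/\gamma}}+\sqrt\delta .$$
Hence $\sum\omega(u)\alpha_u\le R$.

The binary entropy satisfies $h(\alpha)\le\alpha\ln(e/\alpha)$, so
$$H(r_u)\le h(\alpha_u)+\alpha_u\ln(v-1)\le\alpha_u\ln\frac{e(v-1)}{\alpha_u}.$$
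The last expression is concave and nondecreasing on $[0,1]$ and vanishes at $0$. Jensen's inequality and (2) prove the bound.

For sharpness, take the full task and let $q=(\delta/m)^{1/\gamma}<1$. Use probabilities proportional to $(1,q,\dots,q,q^\gamma)$, with $v-1$ copies of $q$ and only the last token invalid. The gap ratio is $\gamma$, and validity is at least $(1+q^\gamma)^{-m}\ge e^{-\delta}$. The entropy is $(1+o(1))\,m(v-1)q\ln(1/q)$, which matches the bound. ∎

## D Analysis of Theorem 4

Mark each hard prefix that has fewer than $m$ hard proper prefixes. Every valid response then passes through exactly $m$ marked prefixes.

At a marked prefix $u$, let $C_u$ be the largest cutoff with precision at least $e^{-\eta}$, or the empty set if there is none. Put $B_u=G(u)\setminus C_u$. Hardness gives $U_u(C_u)\le e^{-\rho}$.

**Few tokens come from the sets $B_u$.** A cutoff $C$ that meets $B_u$ is larger than $C_u$, so its precision is below $e^{-\eta}$. Consequently, every cutoff satisfies
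$$(e^\eta-1)\,|C\cap B_u|\le|C\setminus G(u)|.$$
A nonincreasing law is a mixture of uniform laws on cutoffs. Therefore $(e^\eta-1)p_u(B_u)\le1-p_u(G(u))$, which is equivalent to
$$\sum_{i\in G(u)}p_u(i)\,e^{\eta\mathbf 1\{i\in B_u\}}\le1 .$$
Let $K(y)$ count the marked prefixes $u$ at which $y$ takes a token of $B_u$. Induction from the leaves gives $\sum_{y\in V}p(y)e^{\eta K(y)}\le1$. Thus $\mathbb E_{\tilde p}e^{\eta K}\le e^\delta$, and Jensen's inequality gives $\mathbb E_{\tilde p}K\le R$.

**The other steps lose entropy.** Put $\alpha_u=r_u(B_u)$. Over marked prefixes, $\sum\omega(u)=m$ and $\sum\omega(u)\alpha_u=\mathbb E_{\tilde p}K\le R$. Data processing for the partition of $G(u)$ into $B_u$ and $G(u)\cap C_u$ gives
$$\mathrm{KL}(r_u\|U_u)\ge(1-\alpha_u)\rho-h(\alpha_u)\ge(1-\alpha_u)\rho-\alpha_u\ln(e/\alpha_u).$$
Unmarked prefixes contribute nonnegative terms to (2). Jensen's inequality now yields
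$$-\ln\mathrm{Div}(p)\ge\rho(m-R)-R\ln(em/R).$$

**Sharpness.** Take the full $(m,2)$-task with ranking (valid, invalid, valid). Each prefix is hard with $\rho=\ln2$ and any $\eta<\ln\frac32$. Let $s=1-e^{-\delta/m}$. For large $m$, the decoder with probabilities $(1-2s,s,s)$ is order-preserving and has validity $e^{-\delta}$. Its conditioned entropy is $m\,h(s/(1-s))\sim\delta\ln m$. Hence $\mathrm{Div}(p)=e^{-\rho m}m^{\delta+o(1)}$. ∎

## E Limitations

**The optimum is taken over a class of tasks.** The upper bound of Theorem 1 holds for every $(m,v)$-task and is matched on the full task. A particular valid set may allow less entropy.

**The asymptotics keep $v$ fixed.** For large $v$, the expansion in Theorem 1 becomes accurate only at large lengths. In the geometric case, Theorem 2 applies at all lengths.

**The scope of the decoders is limited.** Theorems 1 and 2 treat temperatures determined by the prefix, without truncation. Theorem 4 permits truncation but requires hard prefixes. We have not measured profiles, gap ratios or hardness in trained models.
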